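\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FOP}{\mathrm{FOP}}

\title{The Complexity of Local Policy Optimization for\\
Mean-Semivariance and Other Steady-State Risk Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steady-state risk criteria such as mean-semivariance (MSV) are usually optimized by repeatedly improving the policy for a surrogate reward that depends on the policy itself. These methods aim at a local optimum, and this paper asks how hard that aim is. For MSV, we compute an exact local optimum in polynomial time, although the surrogate iteration can need exponentially many rounds. For a general smooth criterion, we show that the complexity is governed by the second largest curvature of its level sets. If this curvature is negative everywhere, a first-order optimal policy can be found in time polynomial in the size of the model and $\log(1/\epsilon)$. If it is positive at a single point, the problem is CLS-complete, that is, as hard as finding a point where gradient descent stops on an arbitrary smooth function. The hard side contains MSV with two reward streams. For two streams, dropping the semimean correction from the surrogate reward raises the complexity from CLS-complete to PPAD-complete. The main tool is a universality theorem: after a paraboloid is added, every smooth network is, to any precision, the optimal value function of a small Markov decision process with linearly perturbed rewards.
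\end{abstract}

\section{Introduction}

An agent that runs for a long time is judged by the fluctuation of its rewards as well as by their average. Risk-averse reinforcement learning (RL) expresses this preference by a nonlinear function of the steady reward distribution. Mean-variance (MV) is the classical example \cite{filar}. Mean-semivariance (MSV), which goes back to Markowitz \cite{markowitz}, charges only for rewards below the mean.

Dynamic programming does not apply directly to such criteria. The usual response is to alternate between evaluating a few statistics of the current policy and improving the policy for a surrogate reward built from them \cite{xia16,xia20,zhang}. Ma, Ma, Xia, and Zhao \cite{ma} brought MSV into this framework. They found that inserting the current mean into the reward is not enough, and that a correction involving the \emph{semimean} is needed. They also suggested that the framework extends to other risk measures.

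All these methods settle for local optimality, on the understanding that it is easier to obtain than global optimality. We know of no polynomial bound for reaching a local optimum of MV or MSV, even in a known finite Markov decision process (MDP). Nor do we know of a result that says for which criteria the goal is tractable.

This paper addresses both questions and makes three contributions. \emph{First}, we describe how the optimal value of an MDP can respond to a perturbation of its reward. Up to a paraboloid, the response can be any smooth network (Theorem~\ref{thm:real}), although a Bellman equation can only take maxima and averages. \emph{Second}, we locate the threshold of tractability. Let $\kappa_2$ be the second largest eigenvalue of the Hessian of the criterion along its level sets. First-order optimality is attainable in polynomial time if $\kappa_2<0$ everywhere (Theorem~\ref{thm:easy}), and is CLS-complete if $\kappa_2>0$ anywhere (Theorem~\ref{thm:hard}). MSV itself is a borderline case. We settle it with a polynomial-time algorithm for an exact local optimum (Theorem~\ref{thm:msv}). \emph{Finally}, we apply these results to the framework of \cite{ma}. Its iteration can take exponentially many rounds. Its goal becomes CLS-complete when a second reward stream or an exponential utility is added. Without the semimean correction, the two-stream problem is PPAD-complete (Section~\ref{sec:app}).

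\section{Related Work}

We review the two criteria closest to this work, and then the relevant complexity results.

\subsection{Mean-Semivariance}
Ma et al.\ \cite{ma} derive difference and derivative formulas for steady-state MSV and base policy gradient and trust region methods on them. Their Theorem~5 states that a deterministic optimal policy exists. That part of the theorem does not hold (Remark~\ref{rem:rand}), so our algorithm must randomize. Randomization is already known to be needed for the semivariance of total rewards \cite{baier}, and one randomization suffices for maximizing long-run CVaR \cite{xyg}.

\subsection{Mean-Variance}
Parametric linear programming for MV goes back to Filar, Kallenberg, and Lee \cite{filar}. Xia \cite{xia16,xia20} introduced the pseudo mean and a policy iteration that reaches a local optimum in finitely many steps. The global algorithm of Xia and Ma \cite{xiama} has an iteration bound proportional to the number of deterministic policies. Our algorithms use their reduction to one scalar, together with classical interval bracketing \cite{kiefer}.

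\subsection{Other Nonconvex Problems}
Fearnley, Goldberg, Hollender, and Savani proved that finding a KKT point of a smooth function on the square is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{fghs}. This class is intractable under cryptographic assumptions \cite{hy}. They later proved the same for quadratic programs on a box \cite{fghsqp}. The result closest to our hardness theorem shows that two negative eigenvalues already suffice for such programs \cite[Theorem~6.1(i)]{landscape}. There the quadratic form is part of the input. Here the objective is a fixed function of boundedly many averages, so the whole computation must be carried by the MDP. A box cannot play this role, since its image in fixed dimension has only polynomially many faces. PPAD-hardness is also known for performative prediction in unbounded dimension \cite{perf}.

Our construction borrows three ideas. The gadgets of Lemma~\ref{lem:gadget} are subtraction-free relatives of those of Yarotsky \cite{yarotsky} and of Ben-Tal and Nemirovski \cite{btn}. Removing subtraction by a common offset appears in work on value iteration \cite{balaji}. Extracting bits on four interlaced grids is used in \cite{fghsqp}. The new step is to make the offset an exact paraboloid, which the curvature of a criterion can cancel.

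\section{Preliminaries}

We consider finite MDPs $\langle\mathcal S,\mathcal A,r,P\rangle$ with explicitly given rational data. They are ergodic, meaning that every stationary randomized policy $\mu$ induces an irreducible chain. The steady state-action distributions form the polytope
\[
\mathcal R=\Big\{\rho\ge0:\ \sum_{s,a}\rho(s,a)=1,\ \ \sum_a\rho(s',a)=\sum_{s,a}\rho(s,a)P(s'\mid s,a)\ \ \forall s'\Big\}.
\]
The map $\mu\mapsto\rho^\mu$ is a homeomorphism onto $\mathcal R$, efficiently computable in both directions \cite{puterman}. With $(\cdot)_-=\min\{0,\cdot\}$ and a rational $\beta>0$, the mean, the semimean and the MSV criterion are
\[
\eta=\E_\rho[r],\qquad \eta_-=\E_\rho[(r-\eta)_-],\qquad \xi_-=\eta-\beta\,\E_\rho[(r-\eta)_-^2].
\]
Ma et al.\ consider the two policy-dependent rewards
\begin{equation}\label{eq:fg}
f=r-\beta(r-\eta)_-^2,\qquad g=f+2\beta\eta_-r .
\end{equation}
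The corrected reward $g$ is the gradient of $\xi_-$ with respect to $\rho$.

More generally, a \emph{criterion} is a fixed function $\Phi$ on a neighborhood of a full-dimensional rational polytope $X\subset\R^k$. We require that $\nabla\Phi$ be Lipschitz and that $\Phi$ and $\nabla\Phi$ can be evaluated to $m$ bits in polynomial time. The MDP carries features $\phi(s,a)\in X$, and a policy earns $\Phi(x^\mu)$, where $x^\mu=\E_{\rho^\mu}[\phi]$. For a risk measure of a reward with $k+1$ possible values, $X$ is the simplex of distributions and the features are its vertices. The surrogate reward of $\mu$ is $\nabla\Phi(x^\mu)\cdot\phi$. The gain from solving the surrogate MDP is
\[
\Gap(\mu)=\max_{\mu'}\ \nabla\Phi(x^\mu)\cdot(x^{\mu'}-x^\mu).
\]
Every local optimum has zero gap.

\begin{definition}
The first-order problem $\FOP(\Phi)$ is to find a policy with $\Gap(\mu)\le\epsilon$, given an ergodic MDP and a rational $\epsilon>0$ in binary.

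A point $x\in X$ is \emph{regular} if $\Phi$ is $C^3$ near $x$ and $\nabla\Phi(x)\ne0$. At such a point, $\kappa_1(x)\ge\dots\ge\kappa_{k-1}(x)$ are the eigenvalues of the quadratic form $\nabla^2\Phi(x)$ restricted to $\nabla\Phi(x)^\perp$. We put $\kappa_j=-\infty$ for $j\ge k$.
\end{definition}

We write $|\cdot|$ for the Euclidean norm and $\clip$ for coordinatewise projection onto $[0,1]$. The normal cone of a polytope $D$ at $p$ is $\{n:n\cdot(p'-p)\le0\ \forall p'\in D\}$. A number is \emph{moderate} if it has a polynomial-time computable bound $2^{\mathrm{poly}(\text{input size})}$. Parameters that we choose small are reciprocals of moderate powers of two.

We use two known results. In both, functions are given by well-behaved arithmetic circuits in the sense of \cite{fghs}, which can be evaluated in polynomial time. The numbers $L_0$ and $\epsilon_0\in(0,1)$ are given in binary.

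\begin{theorem}[KKT points \cite{fghs}]\label{thm:kkt}
Let $F$ and $\nabla F$ be promised to be $L_0$-Lipschitz on a rational polytope. Finding a point $p$ at which $\nabla F(p)$ is within $\epsilon_0$ of the normal cone is in CLS. It is CLS-hard on $[0,1]^2$.
\end{theorem}

\begin{theorem}[Fixed points \cite{papa,chendeng,ey}]\label{thm:brouwer}
For an $L_0$-Lipschitz map $\Gamma:[0,1]^2\to[0,1]^2$, finding $p$ with $|\Gamma(p)-p|\le\epsilon_0$ is PPAD-hard. The problem is in PPAD for polynomial-time computable Lipschitz self-maps of rational polytopes.
\end{theorem}

\section{Perturbation Analysis}

In this section, we study the optimal value of an MDP whose reward depends linearly on a parameter $\lambda\in\R^d$. We first show which functions of $\lambda$ can occur. We then let the criterion supply $\lambda$ through the surrogate reward.

\subsection{Universality of the Optimal Value}

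A \emph{max-average circuit} is an acyclic circuit whose leaves are rational affine functions of the variables. Its gates are $\max\{U,V\}$ and $pU+(1-p)V+c$, with rational $p\in[0,1]$ and $c$. Its \emph{slope} is the largest $\ell_1$-norm of the linear part of a leaf.

A function is \emph{realizable with slope $L$} on a box if, for every $m$, a circuit of slope at most $L$ that is within $2^{-m}$ of it on the box can be built in time polynomial in $m$ and the input size. It is essential that $L$ does not depend on $m$.

Suppose that $F,F'$ are realizable with slopes $L,L'>0$. For rational $\alpha>0$, scaling all leaves and constants realizes $\alpha F$ with slope $\alpha L$. The sum $F+F'=p(F/p)+(1-p)(F'/(1-p))$, with $p=L/(L+L')$, is realizable with slope $L+L'$. Define
\[
Q(z)=z^2-\dist(z,[0,1])^2,\qquad \sigma(z)=\sqrt{1+z^2},
\]
and note that $Q'=2\clip$.

\begin{lemma}\label{lem:gadget}
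(i) If $F$ is realizable with slope $L$, then $Q(F)$ is realizable with slope $2L$. If also $0\le F\le R$, then $F^2=R^2Q(F/R)$ is realizable with slope $2RL$.

(ii) If $\ell$ is affine with slope $L$, then $\sigma(\ell)$ is realizable with slope $2L$.
\end{lemma}

\begin{proof}
(i) Let $T_a=2az-a^2=z^2-(z-a)^2$. Start from $U_0=0=T_0$ and $V_0=2z-1=T_1$, and set
\[
U_{j+1}=\max\{U_j,V_j\},\qquad V_{j+1}=\tfrac12(U_j+V_j)+4^{-j-1}.
\]
For each $z$ we have $\{U_j,V_j\}=\{T_a,T_{a+2^{-j}}\}$ for an interval $[a,a+2^{-j}]\subset[0,1]$ that contains $\clip z$. Indeed, the maximum selects the endpoint nearer to $z$, and the second gate gives $T$ at the midpoint. Hence $|U_{m+1}-Q(z)|\le4^{-m}$ for all real $z$. Now use a circuit for $2F-1$ as $V_0$, and recall that $Q$ is $2$-Lipschitz.

(ii) Write $(1,|\ell|)=\sigma(\ell)(\cos\alpha,\sin\alpha)$ with $\alpha\in[0,\pi/2]$, and now let $T_a=\sigma(\ell)\cos(\alpha-a)$. Start from $U_0=1=T_0$ and $V_0=\max\{\ell,-\ell\}=T_{\pi/2}$. With $\theta_j=2^{-j}\pi/2$ and $c_j=\cos(\theta_j/2)$, set
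\[
U_{j+1}=c_j\max\{U_j,V_j\},\qquad V_{j+1}=\tfrac12(U_j+V_j).
\]
Since $\frac12(T_a+T_{a+\theta_j})=c_jT_{a+\theta_j/2}$, the same induction gives $\{U_j,V_j\}=\{\gamma_jT_a,\gamma_jT_{a+\theta_j}\}$ with $\alpha\in[a,a+\theta_j]$. Here $\gamma_j=c_0\cdots c_{j-1}\ge2/\pi$ by Vi\`ete's product. Thus $U_m/(2\gamma_m)$ is within $\theta_m^2\sigma(\ell)$ of $\sigma(\ell)/2$.

The multipliers $c_j$ and $1/(2\gamma_m)$ lie in $[0,1]$, so each is an average with the leaf $0$. Rounding them to $m$ bits changes the output by $O(m2^{-m}\sigma(\ell))$, because gates are nonexpansive. Doubling completes the proof.
\end{proof}

In particular, the square $|\ell|^2$ of an affine function is realizable. A \emph{smooth network} has inputs $(w_1,\dots,w_d)=\lambda$, units $w_j=\sigma(\ell_j(w_1,\dots,w_{j-1}))$ for $d<j\le n$, and output $\psi(\lambda)=\ell_{n+1}(w_1,\dots,w_n)$. The $\ell_j$ are rational affine functions with coefficients of either sign. Since $|\sigma'|,|\sigma''|\le1$, there is a moderate $\Lambda\ge1$ that bounds $|\nabla\psi|$ and $\|\nabla^2\psi\|$ on all of $\R^d$.

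\begin{theorem}[Universality]\label{thm:real}
Given a smooth network $\psi$ and a rational box $B$, one can compute moderate $M,L\ge0$ such that $M|\lambda|^2+\psi(\lambda)$ is realizable on $B$ with slope $L$.
\end{theorem}

\begin{proof}
Let $B_d=B$ and $B_j=B_{j-1}\times[0,R_j]$, where the moderate integer $R_j$ bounds $\sigma(\ell_j)$ on $B_{j-1}$. Let $\psi_j(w_1,\dots,w_j)$ be the output of the network when the first $j$ values are treated as free variables. We show by downward induction that
\[
F_j=M_j(w_1^2+\dots+w_j^2)+\psi_j
\]
is realizable on $B_j$ with a positive integer slope $L_j$, for some $M_j\ge0$. For $j=n$, take $M_n=0$.

For the step, write $w=(w_1,\dots,w_{j-1})$, $z=w_j$ and $\ell=\ell_j=a\cdot w+b$. Add $L_jz$ to every leaf of a circuit for $F_j$. This adds $L_jz$ to its output. Each leaf now has the form $q(w)+cz$ with $0\le c\le2L_j$, so it is a convex combination of $2q(w)$, $4L_jz$ and $0$. Replace $4L_jz$ by one shared circuit for $4L_j\sigma(\ell)$. This realizes
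\[
F_j(w,\sigma(\ell))+L_j\sigma(\ell)=M_j|w|^2+M_j(1+\ell^2)+\psi_{j-1}(w)+L_j\sigma(\ell)
\]
on $B_{j-1}$. The last term cannot be subtracted. However, $\sigma(\ell)-1$ is nonnegative, so Lemma~\ref{lem:gadget} allows us to add
\[
\tfrac12L_j(\sigma(\ell)-1)^2=\tfrac12L_j\ell^2+L_j-L_j\sigma(\ell).
\]
After also adding a suitable affine function, we have realized
\[
M_j|w|^2+(M_j+\tfrac12L_j)(a\cdot w)^2+\psi_{j-1}(w).
\]
Finally, add $M_j+\frac12L_j$ times the sum of squares $\sum_{i<i'}(a_iw_{i'}-a_{i'}w_i)^2=|a|^2|w|^2-(a\cdot w)^2$. The result is $F_{j-1}$, with $M_{j-1}=M_j+(M_j+\frac12L_j)|a|^2$.

Each step multiplies $M_j+L_j$ by at most a moderate factor that depends only on the network and the boxes. It uses the previous circuit once, adds $O(1)$ gates per leaf, and attaches polynomially many gadgets. The number of leaves, the bit lengths and the approximation errors therefore grow additively over the $n$ steps, and the construction is polynomial.
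\end{proof}

Smooth networks can carry the hard instances of Theorems~\ref{thm:kkt} and~\ref{thm:brouwer}. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:net}
(i) For $F$ on $[0,1]^2$ as in Theorem~\ref{thm:kkt}, one can build in polynomial time a smooth network with $|\nabla\psi-\nabla F|\le\epsilon_0/3$ on $[0,1]^2$.

(ii) For $\Gamma$ as in Theorem~\ref{thm:brouwer} and $G(p)=\Gamma(p)-p$, one can build in polynomial time a smooth network $\psi(\lambda,\nu)$ on $\R^2\times\R^2$ with $|\nabla_\nu\psi(p,0)-G(p)|\le\epsilon_0/3$ for all $p\in[0,1]^2$.
\end{lemma}

\subsection{Response to the Surrogate Reward}

To treat $f$ and $g$ together, fix a Lipschitz map $W:X\to\R^k$ and assign to each policy $\mu$ the reward $W(x^\mu)\cdot\phi$. Let $J\in\{0,1\}^{d\times d}$. A \emph{$J$-frame} consists of a rational interior point $x_0$, near which $W$ is $C^2$, and vectors $e_0,\dots,e_d$, computable to $m$ bits in polynomial time, such that
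\[
W(x_0)\cdot e_0=1,\qquad W(x_0)\cdot e_i=0,\qquad e_i\cdot DW(x_0)e_j=J_{ij}\qquad(1\le i,j\le d).
\]

\begin{lemma}\label{lem:frame}
If $\kappa_d>0$ at a regular interior point, then $\nabla\Phi$ has an $I_d$-frame.
\end{lemma}
\begin{proof}
The hypothesis is open, so it holds at a rational point $x_0$. The Hessian there is computable by difference quotients. Choose rational vectors whose projections onto $\nabla\Phi(x_0)^\perp$ span a $d$-dimensional space on which the Hessian is positive definite. Orthonormalize the projections for that form, and take $e_0=\nabla\Phi(x_0)/|\nabla\Phi(x_0)|^2$.
\end{proof}

\begin{theorem}\label{thm:resp}
Suppose that $W$ has a $J$-frame. Let $h$ be realizable on $[-6,6]^d$ with slope $5$, let $\nabla h$ be $3$-Lipschitz, and let $\tau\in(0,1)$ be rational. One can construct in polynomial time an ergodic MDP, a number $\epsilon>0$ and an efficiently computable map $\mu\mapsto y^\mu\in\R^d$ with the following property. Whenever $\mu'$ is $\epsilon$-optimal for the reward $W(x^\mu)\cdot\phi$,
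\begin{equation}\label{eq:resp}
|y^{\mu'}-\nabla h(Jy^\mu)|\le\tau .
\end{equation}
The MDP has at most two actions per state, its features are vertices of $X$, and any two rows of $P$ are within total variation distance $1/2$.
\end{theorem}

\begin{proof}
Let $\gamma=\tau^2/36$, and take a circuit $\hat h$ of slope at most $5$ within $\gamma$ of $h$. By inserting trivial gates, arrange it in layers, with the output (the root) in layer $0$ and all leaves in layer $H$. Regard the nodes as states. A max gate offers a choice of child, and an average gate moves to a random child.

Attach a pair $(y_v,t_v)\in\R^d\times\R$ to each node $v$. This is the pair of coefficients at a leaf, $(0,c)$ at an average gate with constant $c$, and $0$ at a max gate. Let $(y^\mu,t^\mu)$ be the expected sum of these pairs along a path from the root to a leaf. Then $\|y^\mu\|_1\le5$, and backward induction gives
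\begin{equation}\label{eq:support}
\hat h(\lambda)=\max_\mu\,(y^\mu\cdot\lambda+t^\mu).
\end{equation}

Let the process return to the root with probability $1/2$ at every step, and with probability $1$ from a leaf. Put $Z=\sum_{j=0}^H2^{-j}$. A node in layer $j$ then has steady probability $2^{-j}/Z$ times the probability that the path visits it. For a small $\omega$, round the $e_i$ to accuracy $\omega^2$ and define
\[
\iota(y,t)=\omega\sum_{i=1}^dy_ie_i+\omega^2te_0,\qquad \phi(v)=x_0+2^jZ\,\iota(y_v,t_v)\quad\text{for $v$ in layer }j .
\]
The features lie in $X$ when $\omega$ is small, and $x^\mu=x_0+\iota(y^\mu,t^\mu)$. Taylor expansion of $W$ at $x_0$ gives
\begin{equation}\label{eq:zoom}
W(x^\mu)\cdot(x^{\mu'}-x_0)=\omega^2\big[y^{\mu'}\cdot Jy^\mu+t^{\mu'}+O(\omega)\big]
\end{equation}
for all $\mu,\mu'$, with a moderate constant that does not depend on $\omega$.

We make two modifications. First, with probability $\omega^3$, each transition is replaced by a jump to a uniformly random state. This makes the MDP ergodic. The old transition matrix of any policy contracts zero-sum vectors by $1/2$ in $\ell_1$. The old and new steady distributions therefore satisfy $\|\pi'-\pi\|_1\le\frac12\|\pi'-\pi\|_1+2\omega^3$, and Equation~\ref{eq:zoom} persists.

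Second, on each arrival at $v$, draw a vertex of $X$ from a fixed rational law with mean $\phi(v)$. Include this vertex in the state and use it as the feature. A policy of the new MDP has the same $x^\mu$ as its average over the drawn vertex, and we define $(y^\mu,t^\mu)$ through that average. The MDP now has the listed properties.

Choose $\omega$ so that the term $O(\omega)$ is at most $\gamma$ in absolute value, and set $\epsilon=\omega^2\gamma$. Let $\lambda=Jy^\mu\in[-5,5]^d$. If $\mu'$ is $\epsilon$-optimal, then $y^{\mu'}\cdot\lambda+t^{\mu'}\ge\hat h(\lambda)-3\gamma$. Applying Equation~\ref{eq:support} at $\lambda+u$ with $|u|\le1$, we obtain
\[
y^{\mu'}\cdot u-5\gamma\le h(\lambda+u)-h(\lambda)\le\nabla h(\lambda)\cdot u+\tfrac32|u|^2 .
\]
Take $u$ of length $\tau/3$ in the direction of $y^{\mu'}-\nabla h(\lambda)$. This bounds the left side of Equation~\ref{eq:resp} by $15\gamma/\tau+\tau/2\le\tau$.
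\end{proof}

When $J=I_d$ and $h=\frac12|\lambda|^2+\delta\psi$, solving the surrogate MDP sends $y$ to approximately $y+\delta\nabla\psi(y)$. One round of the framework thus performs one step of gradient ascent on an arbitrary network.

\section{Optimization and Algorithms}

We give an algorithm for MSV and another for criteria with $\kappa_2<0$. We then prove hardness for $\kappa_2>0$. Both algorithms use the following search.

\begin{lemma}\label{lem:halve}
Let $v$ be finite on an interval of length less than $\Delta$ that contains $b$, and equal to $-\infty$ elsewhere. Repeatedly halve $\Delta$ and replace $b$ by a best point among $b-\Delta$, $b$ and $b+\Delta$. Then $v(b)$ never decreases, and $v(b)\ge v(b\pm\Delta)$ after every round.
\end{lemma}
\begin{proof}
The inequality holds initially, and it holds after a round in which $b$ stays. If $b$ moves, its new neighbors are the old $b$ and one of the old neighbors, and neither is better.
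\end{proof}

\subsection{An Exact Algorithm for MSV}

Once the mean is fixed, MSV is linear in $\rho$. On the interval $I$ of achievable means, define
\begin{equation}\label{eq:lp}
v(\lambda)=\max\big\{\lambda-\beta\,\E_\rho[(r-\lambda)_-^2]:\ \rho\in\mathcal R,\ \E_\rho[r]=\lambda\big\},
\end{equation}
and put $v=-\infty$ outside $I$. An \emph{edge} $E$ is a segment of $\mathcal R$ between two deterministic policies that differ in one state and have different means. Its point $\rho_E(\lambda)$ with mean $\lambda$ is affine in $\lambda$. Algorithm~\ref{alg} uses a threshold $\Delta^*$ specified in the proof below.

\begin{algorithm}[t]
\caption{Exact local optimization of MSV}\label{alg}
\begin{algorithmic}[1]
\STATE Set $b\gets\eta^{\mu_0}$ and $\Delta\gets1+\max r-\min r$.
\WHILE{$2\Delta\ge\Delta^*$}
\STATE Halve $\Delta$, and replace $b$ by a point of $\{b-\Delta,b,b+\Delta\}$ with the largest $v$.
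\ENDWHILE
\STATE Find a basic optimal solution of Equation~\ref{eq:lp} at $b$. Return it if it is deterministic.
\STATE Otherwise, let $E$ be its edge. Return a point of $E$ that maximizes $\xi_-$ subject to $|\eta-b|\le\Delta$, preferring $\eta=b$ in a tie.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:msv}
Given an ergodic MDP with arbitrary rational rewards, $\beta$, and a rational policy $\mu_0$, Algorithm~\ref{alg} computes in polynomial time an exact local optimum $\mu^*$ of MSV with $\xi_-^{\mu^*}\ge\xi_-^{\mu_0}$. The policy $\mu^*$ is optimal among all policies whose mean lies in some open interval around its own. It randomizes in at most one state, between two actions, with probabilities in a quadratic number field.
\end{theorem}

\begin{proof}
The equality constraints in Equation~\ref{eq:lp} have rank at most $|\mathcal S|+1$, and every state has positive mass. A basic solution is therefore deterministic or has exactly $|\mathcal S|+1$ positive entries. In the second case its columns are independent, so it lies on an edge.

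The function $v$ is continuous on $I$. Upper semicontinuity follows from compactness. Lower semicontinuity follows by mixing an optimal $\rho$ with a small amount of a distribution of largest or smallest mean.

For each edge $E$ and each reward value $\bar r$, consider the polynomial of degree at most three
\[
q(\lambda)=\lambda-\beta\sum_{(s,a):\,r(s,a)\le\bar r}\rho_E(\lambda)(s,a)\,(r(s,a)-\lambda)^2 .
\]
Let $\mathcal Z$ consist of the rewards, the means of the deterministic policies, and the real roots of all nonzero derivatives and pairwise differences of these polynomials. By Cramer's rule, each point of $\mathcal Z$ is a root of a nonzero integer polynomial of degree at most three with moderate coefficients. The standard root separation bound gives a computable $\Delta^*=2^{-\mathrm{poly}}$ such that distinct points of $\mathcal Z$ are at least $\Delta^*$ apart. The loop thus has polynomially many rounds. The set $\mathcal Z$ is never computed.

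On a component of $I\setminus\mathcal Z$, the available edges, the set of rewards below $\lambda$ and the order of the polynomials do not change. An edge that is optimal at one point of the component is therefore optimal throughout, and $v$ is monotone there. Both statements extend to the closure by continuity.

When the loop ends, $I'=[b-\Delta,b+\Delta]$ contains at most one point $z\in\mathcal Z$. By monotonicity and Lemma~\ref{lem:halve}, the maximum of $v$ on $I'$ is attained at $b$ or at $z$. If it is attained at $b$, the algorithm returns an optimal solution at $b$. Otherwise $b\notin\mathcal Z$, so line 6 is executed, and $E$ is still optimal at $z$. The returned point then has value $v(z)>v(b)\ge v(b\pm\Delta)$.

In both cases the returned policy has its mean in the interior of $I'$ and is optimal among the policies with mean in $I'$. Its value is at least $v(\eta^{\mu_0})\ge\xi_-^{\mu_0}$. Line 6 maximizes a piecewise cubic with polynomially many rational breakpoints, which requires only square roots.
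\end{proof}

\begin{remark}\label{rem:rand}
Both the randomization and the square root are needed. Let state $0$ pay $0$ and move to state $1$ with probability $1/2$. In state $1$, one action pays $3$ and returns to state $0$ with probability $1/4$, and the other pays $9$ and returns surely. The means fill $[2,3]$, and $\pi(0)=(\eta-1)/3$. For $\beta=1/5$ we have $\xi_-=\eta-(\eta-1)\eta^2/15$. Its only local maximum on $[2,3]$ is the interior point $\eta=(1+\sqrt{46})/3$.
\end{remark}

\subsection{Criteria with Negative Second Curvature}

For a general criterion, the nonconcave direction rotates from point to point, so no single pseudo mean need exist. We use finitely many local ones and show that the search can be confined to one of them.

\begin{theorem}\label{thm:easy}
If every point of $X$ is regular and has $\kappa_2<0$, then $\FOP(\Phi)$ is solvable in polynomial time.
\end{theorem}

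\begin{proof}
\emph{Local pseudo means.} At each $x\in X$ there is a vector $u$ such that $\nabla^2\Phi$ is negative definite on $\{\nabla\Phi,u\}^\perp$. By Finsler's lemma, $\nabla^2\Phi-A\nabla\Phi\nabla\Phi^\top-Auu^\top\prec0$ near $x$ for all large $A$. By compactness, one integer $A$ serves for all $x$. Let $\Psi=-e^{-A\Phi}$, so that
\[
\nabla^2\Psi=Ae^{-A\Phi}\big(\nabla^2\Phi-A\nabla\Phi\nabla\Phi^\top\big).
\]
The gaps for $\Psi$ and $\Phi$ agree up to constant factors. Compactness also gives constants $c,\varrho>0$, finitely many rational boxes $C_i$ and rational vectors $u_i$ with two properties. On $C_i$ we have $\nabla^2\Psi\preceq u_iu_i^\top-cI$, and the ball of radius $\varrho$ around any point of $X$ lies in some $C_i$. These data depend only on $\Phi$.

Let $K$ be the polytope of all $x^\mu$, and discard the boxes that miss $K$. Define
\[
\Psi_i(x,\lambda)=\Psi(x)-\tfrac12(u_i\cdot x-\lambda)^2,\qquad v_i(\lambda)=\max_{x\in K\cap C_i}\Psi_i(x,\lambda).
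\]
The function $\Psi_i(\cdot,\lambda)$ is $c$-strongly concave on $C_i$. Fix a power of two $\Delta_0\le1$ with $18\Delta_0^2<c\varrho^2$, and let $\Delta\le\Delta_0$ be another power of two. Concave programming over $\mathcal R$ \cite{gls} yields a $\Delta^2$-optimal feasible point and an estimate $\tilde v_i(\lambda)$ within $\Delta^2$ of $v_i(\lambda)$. The time is polynomial in the input size and $\log(1/\Delta)$.

\emph{Coarse search.} Evaluate every $\tilde v_i$ at all multiples of $\Delta_0$ of absolute value at most $3+\max_{j}\max_{x\in X}|u_j\cdot x|$. This takes a constant number of evaluations. Let $\bar x$ be the point returned with the largest estimate. Then
\begin{equation}\label{eq:coarse}
\Psi(\bar x)\ge v_j(\lambda)-3\Delta^2\ \text{ for all $j$ and all coarse $\lambda$},\qquad \Psi(\bar x)\ge\max_K\Psi-4\Delta_0^2 .
\end{equation}
The second inequality follows from the first by rounding the pseudo mean of a global maximizer.

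\emph{Fine search.} Choose $C_j$ containing the $\varrho$-ball around $\bar x$. Let $b$ be a multiple of $\Delta$ nearest to $u_j\cdot\bar x$, and take coarse points $a<b<a'$ within $2\Delta_0$ of $b$. We have $v_j(b)\ge\Psi(\bar x)-\Delta^2/8$. After we raise the stored estimate at $b$ by $7\Delta^2$, it strictly exceeds the estimates at $a$ and $a'$.

Apply Lemma~\ref{lem:halve} to the estimates on $[a,a']$, with steps from $8\Delta_0$ down to $\Delta$. It returns a multiple $\lambda\in(a,a')$ of $\Delta$ with $v_j(\lambda)\ge v_j(\lambda\pm\Delta)-9\Delta^2$. Let $x$ attain $v_j(\lambda)$. Since
\[
v_j(\lambda\pm\Delta)\ge\Psi_j(x,\lambda\pm\Delta)=v_j(\lambda)\pm\Delta(u_j\cdot x-\lambda)-\tfrac12\Delta^2,
\]
we obtain $|u_j\cdot x-\lambda|\le10\Delta$. Strong concavity, Equation~\ref{eq:coarse} and $|u_j\cdot\bar x-\lambda|\le3\Delta_0$ give
\[
\tfrac c2|x-\bar x|^2\le\Psi_j(x,\lambda)-\Psi_j(\bar x,\lambda)\le9\Delta_0^2 .
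\]
Hence $x$ is interior to $C_j$, and its optimality condition holds against all of $K$:
\[
\big(\nabla\Psi(x)-(u_j\cdot x-\lambda)u_j\big)\cdot(x'-x)\le0\qquad\forall x'\in K.
\]
The gap at $x$ is thus $O(\Delta)$. The computed point is within $O(\Delta)$ of $x$ by strong concavity, so its gap is also $O(\Delta)$. It remains to choose $\Delta$ as a small constant multiple of $\min\{\epsilon,1\}$.
\end{proof}

\subsection{Criteria with Positive Second Curvature}

\begin{theorem}\label{thm:hard}
If $\kappa_2>0$ at some regular interior point of $X$, then $\FOP(\Phi)$ is CLS-complete. Hardness holds for MDPs with the properties listed in Theorem~\ref{thm:resp}.
\end{theorem}

\begin{proof}
For membership, replace $\Phi$ by the $k$-variable version of the interpolant in Equation~\ref{eq:interp}. Its gradient is as close to $\nabla\Phi$ as we wish, and its Lipschitz constants are moderate. The interpolant and its gradient are computed by well-behaved circuits, since after locating the grid cell by comparisons one evaluates a polynomial of bounded degree. Compose it with $\rho\mapsto\E_\rho[\phi]$ and apply Theorem~\ref{thm:kkt} on $\mathcal R$. A gradient within $\epsilon/2$ of the normal cone gives a gap of at most $\epsilon$, since $\mathcal R$ has diameter at most $2$.

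For hardness, take an instance $F,\epsilon_0$ of Theorem~\ref{thm:kkt} on the square. Let $\psi$ be the network of Lemma~\ref{lem:net}(i), with derivative bound $\Lambda$. Let $M,L$ be given by Theorem~\ref{thm:real} on $[-6,6]^2$. Choose $\delta$ with $\delta M\le1/4$, $\delta L\le1$ and $12\delta\Lambda^2\le\epsilon_0$, and set
\[
h(\lambda)=\frac{1-2\delta M}{2}\big(Q(\lambda_1)+Q(\lambda_2)\big)+\delta\big(M|\lambda|^2+\psi(\lambda)\big).
\]
This function is realizable with slope $3$. Its gradient
\[
\nabla h(\lambda)=(1-2\delta M)\clip\lambda+2\delta M\lambda+\delta\nabla\psi(\lambda)
\]
is $2$-Lipschitz. Apply Theorem~\ref{thm:resp} with the $I_2$-frame of Lemma~\ref{lem:frame} and $\tau=\delta\epsilon_0/3$.

Suppose that $\Gap(\mu)\le\epsilon$, and write $y=y^\mu$ and $p=\clip y$. Equation~\ref{eq:resp} with $\mu'=\mu$ reads
\[
|(1-2\delta M)(y-p)-\delta\nabla\psi(y)|\le\delta\epsilon_0/3 .
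\]
The vector $y-p$ lies in the normal cone of the square at $p$, so $\nabla\psi(y)$ is within $\epsilon_0/3$ of that cone. The same inequality gives $|y-p|\le4\delta\Lambda$, and hence $|\nabla\psi(y)-\nabla\psi(p)|\le\epsilon_0/3$. By Lemma~\ref{lem:net}, $\nabla F(p)$ is within $\epsilon_0$ of the cone.
\end{proof}

If all points of $X$ are regular, Theorems~\ref{thm:easy} and~\ref{thm:hard} determine the complexity unless $\max_X\kappa_2=0$. The hardness concerns exponentially small $\epsilon$, and hence exact local optima. This restriction is necessary, because projected gradient ascent reaches inverse polynomial accuracy in polynomial time.

\section{Applications}\label{sec:app}

We now use the general results to answer three questions about the framework of \cite{ma}:
\begin{itemize}
\item Does iterating the surrogate problem reach a local optimum quickly?
\item To which other risk measures can any efficient method extend?
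\item What does the correction from $f$ to $g$ contribute computationally?
\end{itemize}

We first compute the curvature of MSV. Let the rewards be $0,\dots,k$, and put $Y=k-r$, $x_i=\Pr(Y=i)$ for $1\le i\le k$, and $m=\E Y$. When $0<m<1$,
\[
\xi_-=k-m-\beta\,\E Y^2+2\beta m^2-\beta m^2\Pr(Y\ge1).
\]
Let $a=(i)_{i\le k}$ and $a'=(i^2)_{i\le k}$. As $x\to0$ through the interior of the simplex,
\begin{equation}\label{eq:curv}
\nabla\xi_-\to-(a+\beta a'),\qquad\nabla^2\xi_-\to4\beta aa^\top .
\end{equation}
For $k=2$ the vectors $a,a'$ are independent, so $\kappa_1>0$ at interior points near $0$. The same holds for MV, which equals $k-m-\beta\,\E Y^2+\beta m^2$.

\subsection{Length of the Surrogate Iteration}

\begin{corollary}
Fix $\beta>0$, and consider MSV or MV. Suppose that each round replaces the policy by an optimal policy for its surrogate reward. For every $n\ge1$, there are an ergodic MDP of size $\mathrm{poly}(n)$ with rewards in $\{0,1,2\}$ and an initial policy from which at least $2^{n-1}$ rounds are needed to reach zero gap.
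\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:resp} with an $I_1$-frame, $\delta=2^{-n}$, $\tau=\delta/2$ and $h(\lambda)=\frac12Q(\lambda)+\delta\lambda$. Start from a policy that attains Equation~\ref{eq:support} at $\lambda=-1$. It has $y\le\hat h(0)-\hat h(-1)\le2\delta$. Each round gives $|y'-\clip y-\delta|\le\delta/2$, so $y\le2\delta(j+1)$ after $j$ rounds. A policy with zero gap satisfies $y\ge\clip y+\delta/2$, which forces $y>1$.
\end{proof}

\subsection{Other Risk Measures}

\begin{corollary}\label{cor:ex}
For fixed rational $\alpha,\beta>0$, the first-order problem is CLS-complete for each of the following criteria.
\begin{enumerate}
\item[(i)] The sum of the MSV criteria, or of the MV criteria, of two reward streams with values in $\{0,1,2\}$.
\item[(ii)] The criterion $\xi_--\alpha\log\E e^{-r}$ of one reward with values in $\{0,1,2,3\}$.
\item[(iii)] The distortion criterion $\sum_{i\ge1}w(\Pr(r\ge i))$ of one reward with values in $\{0,1,2,3\}$. Here $w$ is efficiently computable and $C^3$ near $[0,1]$, with $w(0)=0$ and $w',w''>0$ on $[0,1]$.
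\end{enumerate}
With reward values in $\{0,1,2\}$, problem (iii) is solvable in polynomial time.
\end{corollary}

\begin{proof}
(i) Here $X$ is a product of two triangles. Each factor supplies a direction of positive curvature orthogonal to the gradient, and the Hessian is block diagonal. Thus $\kappa_2>0$ at an interior point.

(ii) Let $a''=(e^i-1)_{i\le3}$. By Equation~\ref{eq:curv}, as $x\to0$ the gradient tends to $-(a+\beta a'+\alpha a'')$ and the Hessian tends to $4\beta aa^\top+\alpha a''(a'')^\top$. The vectors $a,a',a''$ are independent, because $e^i$ has a nonzero third difference. The null direction of the limiting Hessian is therefore not orthogonal to the limiting gradient, and $\kappa_2>0$ nearby.

(iii) In the coordinates $\Pr(r\ge i)$, the gradient never vanishes and the Hessian is positive definite. Apply Theorem~\ref{thm:hard} for $k=3$ and Theorem~\ref{thm:easy} for $k=2$.
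\end{proof}

Each summand in (i) and (ii) is tractable alone. Case (iii) includes the mean-Gini criterion, for which $w(p)=p-\beta p(1-p)$ with $\beta<1$.

\subsection{The Semimean Correction}

Ma et al.\ observed in a bandit experiment that $f$ leads to the wrong policy. With two streams, it also leads to a harder problem, unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

\begin{theorem}
Fix $\beta>0$, and consider two reward streams $r_1,r_2$ with values in $\{0,1,2,3\}$. Define $f_i,g_i$ by Equation~\ref{eq:fg}. Finding a policy that is $\epsilon$-optimal for its own reward $g_1+g_2$ is CLS-complete. For the reward $f_1+f_2$, it is PPAD-complete.
\end{theorem}

\begin{proof}
The first problem is a first-order problem, and it contains that of Corollary~\ref{cor:ex}(i).

For the second, write $f=f_1+f_2$, and let $\rho^+$ be the projection of $\rho+f$ onto $\mathcal R$. The map $\rho\mapsto\rho^+$ is Lipschitz and computable in polynomial time. The projection inequality gives $f\cdot(\rho'-\rho)\le(|f|+2)|\rho^+-\rho|$ for all $\rho'\in\mathcal R$. Membership follows from Theorem~\ref{thm:brouwer}.

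For hardness, let $X$ be the product of the two simplices, and let $x_0$ be the pair of uniform laws. A tangent vector $e$ is a pair of signed measures of mass zero, and we write $e[\cdot]$ for integration. Up to an additive constant, $f$ is the reward of the field defined by $W(x)\cdot e=e[f]$. With $a_i=2\beta(r_i-\frac32)_-$, we have
\[
e\cdot DW(x_0)e'=e[a_1]\,e'[r_1]+e[a_2]\,e'[r_2].
\]
The functions $1$, $r$, $(r-\frac32)_-$ and $(r-\frac32)_-^2$ are independent on $\{0,1,2,3\}$. Hence there are rational vectors $e_0,\dots,e_4$ dual to $f,a_1,a_2,r_1,r_2$. They form a $J$-frame with $Jy=(y_3,y_4,0,0)$.

Take an instance $\Gamma,\epsilon_0$ of Theorem~\ref{thm:brouwer} and the network $\psi$ of Lemma~\ref{lem:net}(ii). Choose $M,L,\delta,\tau$ as in the proof of Theorem~\ref{thm:hard}, now on $[-6,6]^4$, and set
\[
h(\lambda,\nu)=\tfrac12Q(\lambda_1+\nu_1)+\tfrac12Q(\lambda_2+\nu_2)+\delta\big(M|\lambda|^2+M|\nu|^2+\psi(\lambda,\nu)\big).
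\]
This function is realizable with slope $5$ and has a $3$-Lipschitz gradient, so Theorem~\ref{thm:resp} applies. Let $\mu$ be $\epsilon$-optimal for its own reward, and put $z=(y_3^\mu,y_4^\mu)$ and $p=\clip z$. The last two coordinates of Equation~\ref{eq:resp} give
\[
|z-p-\delta\nabla_\nu\psi(z,0)|\le\delta\epsilon_0/3 .
\]
As before, $G=\Gamma(p)-p$ is within $\epsilon_0$ of a vector $n$ in the normal cone at $p$. Since $\Gamma(p)$ lies in the square, $n\cdot G\le0$. Therefore $|G|^2\le G\cdot(G-n)\le\epsilon_0|G|$, and $p$ is an approximate fixed point.
\end{proof}

\section{Conclusion}

This paper studies the cost of local optimality for risk criteria of the steady reward. An exact local optimum of MSV can be computed in polynomial time. For smooth criteria, negative second curvature gives a polynomial algorithm, and positive second curvature at one point gives CLS-completeness. The hardness arises because small, rapidly mixing MDPs can encode any smooth network in their response to a reward perturbation. Our algorithms assume a known model, and the general borderline case $\max\kappa_2=0$ remains open.

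\appendix
\section{Proof of Lemma~\ref{lem:net}}\label{app}

We interpolate on an exponentially fine grid, compute the interpolant by a short program, and convert the program into a smooth network.

\emph{Interpolation.} Fix a rational $C^1$ piecewise quadratic function $\theta:\R\to[0,1]$ that vanishes on $(-\infty,-\frac14]$ and satisfies $\theta(z)+\theta(-z)=1$. The bump $b(z)=\theta(\frac12-|z|)$ is $C^1$ and is supported on $[-\frac34,\frac34]$. Its integer translates sum to one. For $N=2^n$, set
\begin{equation}\label{eq:interp}
\tilde F=\sum_{i\in\{0,\dots,N\}^2}b(N\lambda_1-i_1)\,b(N\lambda_2-i_2)\,P_i .
\end{equation}
In case (i), $P_i$ is the first-order Taylor polynomial of $F$ at $i/N$. In case (ii), $P_i=\nu\cdot G(i/N)$. All coefficients are rounded to multiples of $N^{-2}$.

At most four weights are nonzero at a point of the square. They sum to one and have gradients $O(N)$. In case (i), on the support of the $i$th weight, we have $P_i-F=O((L_0+1)/N^2)$ and $\nabla(P_i-F)=O((L_0+1)/N)$. Hence $\nabla\tilde F-\nabla F=O((L_0+1)/N)$. In case (ii), $\nabla_\nu\tilde F-G=O((L_0+1)/N)$ directly. A moderate $N$ makes either error at most $\epsilon_0/6$.

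\emph{A short program.} We compute $\tilde F$ exactly with rational affine operations and the gate $z\mapsto z_+^2$, where $z_+=\max\{z,0\}$. These operations give squares, products and every fixed rational $C^1$ piecewise quadratic function. Group Equation~\ref{eq:interp} into four terms according to the parities of $i_1,i_2$. For $u\in[0,N]$ and a parity $e\in\{0,1\}$, we need the weight $\chi_e(u)=\sum_{i\equiv e}b(u-i)$. Where it is nonzero, we also need the unique $i\equiv e$ with $|u-i|\le\frac34$.

For the weight, let $a(z)=|z|$ if $|z|\ge\frac14$, and $a(z)=2z^2+\frac18$ otherwise. Start with $v=u$ and update $v\gets a(v-2^j)$ for $j=n-1,\dots,0$. If $\dist(u,\mathbb Z)\ge\frac14$, every step is an exact fold, and finally $v=1-\dist(u,2\mathbb Z)$. Otherwise $v$ stays within $\frac14$ of the exact fold of the nearest integer, which ends at $1$ for an even integer and at $0$ for an odd one. In both cases $\chi_0(u)=\theta(v-\frac12)$, and $\chi_1=1-\chi_0$.

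For the index, start with $v=u-e$. For $j=n,\dots,1$, set $c_j=\theta(v-2^j+1)$ and update $v\gets v-2^jc_j$. If $|u-i|\le\frac34$ with $i\equiv e$, then by induction every argument of $\theta$ has absolute value at least $\frac14$, and the $c_j$ are the binary digits of $i-e$.

A Boolean circuit of polynomial size maps these digits to the digits of the coefficients of $P_i$. We simulate it with the operations $1-c$ and $cc'$. When the extraction fails, all digits still lie in $[0,1]$, and the resulting term is multiplied by a zero weight. The program thus computes $\tilde F$ for $\lambda\in[0,1]^2$ and $|\nu|\le1$. All its intermediate values are moderate, and by the chain rule so are their gradients.

\emph{Replacing the gate.} For a small $\omega$, define
\[
U(z)=\tfrac12\big(z+\omega\sigma(z/\omega)\big),\qquad V(u)=2\big(\sigma(\omega u)-1\big)/\omega^2 .
\]
We have $z_+\le U\le z_++\omega/2$ and $UU'=U^2/\sqrt{z^2+\omega^2}\in[z_+,U]$, where the lower bound follows from the inequality of arithmetic and geometric means. Also $|V(u)-u^2|\le\omega^2u^4$ and $|V'(u)-2u|\le\omega^2|u|^3$. On a moderate range, $V\circ U$ therefore approximates $z_+^2$ in value and derivative within a moderate multiple of $\omega$.

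Replacing every gate by $V\circ U$ gives a smooth network. Since $z_+^2$ has a Lipschitz derivative, each gate multiplies the accumulated error in value and gradient by at most a fixed moderate factor, as long as that error is below one. There are polynomially many gates, so a small $\omega$ makes the final gradient error at most $\epsilon_0/6$. \qed

\end{document}
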